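\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Osc}{\mathcal{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hu}{\widehat{u}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Second-order minimax risk for the isotropic geodesic Normal distribution on compact homogeneous manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\begin{minipage}{12cm}
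\centerline{\bf Abstract}
This paper determines how much can be gained over the intrinsic sample mean when estimating the location of an isotropic geodesic Normal distribution with fixed concentration, on the circle or on any compact connected homogeneous Riemannian manifold. For squared geodesic loss and $n$ observations, the minimax risk exceeds the Cramér--Rao value by $\beta n^{-3/2}+o(n^{-3/2})$. The constant $\beta$ is an explicit integral over the cut locus, and is positive whenever the manifold is not simply connected. For the intrinsic mean, which is the maximum likelihood estimate, $\beta$ is replaced by $\sqrt2\,\beta$. A one-step correction attains the bound without knowledge of the concentration. On simply connected compact symmetric spaces, both excesses are equivalent to the same positive multiple of $n^{-2}\log n$ if the cut locus has codimension two, and both are $O(n^{-2})$ otherwise.
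\end{minipage}
\end{center}

\bigskip
Directions, axes, rotations and planar shapes are observations with values in a compact manifold, and their analysis usually begins with the estimation of a location \cite{MJ00}. On the circle, the usual model is the von~Mises distribution $vM(\mu,\kappa)$, with density proportional to $e^{\kappa\cos(\theta-\mu)}$. An alternative is the geodesic Normal distribution $gN(\mu,\gamma)$ of Pennec \cite{Pen06}, with density
\begin{equation}\label{eq-dens}
f_\mu(y)=k^{-1}(\gamma)\,e^{-\frac\gamma2 d_G(\mu,y)^2},
\end{equation}
where $d_G$ is the geodesic distance. Coeurjolly and Le~Bihan \cite{CLB10} drew a close parallel between the two families. They showed that the maximum likelihood estimate (MLE) of $\mu$ under $gN$ is the intrinsic sample mean $\hmu$, and that it is asymptotically normal with the inverse Fisher information as variance.

In the $vM$ model, the MLE cannot be improved in the minimax sense. The posterior for the uniform prior is a $vM$ distribution centred at the MLE, which is therefore a Bayes estimate with constant risk (see also \cite{MH23}). We ask how far the MLE of the $gN$ model can be improved. We work on any compact connected homogeneous manifold, since the MLE is still the intrinsic mean there.

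The answer is as follows. Fix $\gamma>0$ and let $\tau$ be the trace of the inverse Fisher information. Then
$$
\inf_T\sup_\mu E_\mu\, d_G(T,\mu)^2=\frac\tau n+\frac{\beta+o(1)}{n^{3/2}},
\qquad
E_\mu\, d_G(\hmu,\mu)^2=\frac\tau n+\frac{\sqrt2\,\beta+o(1)}{n^{3/2}},
$$
where the infimum is over all estimates and $\beta$ is given by (\ref{eq-beta}). If the manifold is not simply connected, as is the case for the circle, tori, real projective spaces and $SO(3)$, then $\beta>0$. The best estimate then falls short of the Cramér--Rao value by the equivalent of order $\sqrt n$ observations. The intrinsic mean falls short by $\sqrt2$ times as many, and this ratio depends neither on the manifold nor on $\gamma$.

Section~\ref{sec-model} describes the model and the constant $\beta$. Section~\ref{sec-eff} reviews earlier efficiency results and gives a decomposition of the risk. In Section~\ref{sec-score}, we measure the roughness that the cut locus creates in the score. The lower bound, the estimate that attains it and some examples are in Section~\ref{sec-minimax}.

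\section{Geodesic Normal distribution and the cut locus}\label{sec-model}

Throughout, $\M$ is a compact connected Riemannian manifold of dimension $m\geq1$ on which the isometries act transitively, $dy$ is its volume measure, and $\gamma>0$ is fixed. Constants may depend on $\M$ and $\gamma$. We call $v\in T_x\M$ a \emph{shortest vector} from $x$ to $y$ if $\exp_xv=y$ and $|v|=d_G(x,y)$, and we write $\overrightarrow{xy}$ for a measurable choice of such a vector. It is unique when $y$ is outside the cut locus of $x$, which is a closed null set.

Put $\rho(x,y)=\frac12d_G(x,y)^2$. The function $\rho(\cdot,y)$ is Lipschitz and semiconcave, uniformly in $y$, and $-v$ is a supergradient at $x$ for every shortest vector $v$ from $x$ to $y$ (see {\it e.g.} \cite{CMS01}).

By homogeneity, $k(\gamma)$ in (\ref{eq-dens}) does not depend on $\mu$. The score is thus $\gamma\overrightarrow{\mu Y}$, and it is centred, as one sees by differentiating $\int f_\mu=1$. The Fisher information
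$$
J_\mu=J_\mu(\gamma):=\gamma^2E_\mu\big[\overrightarrow{\mu Y}\,\overrightarrow{\mu Y}^T\big]
$$
is positive definite and continuous in $\gamma$. It is an invariant tensor, hence smooth in $\mu$, and $\tau:=\tr J_\mu^{-1}$ does not depend on $\mu$. We write $J$ for $J_\mu$ when $\mu$ is fixed.

A point $y$ of the cut locus $\mathcal C$ of $\mu$ is a \emph{cleave point} if exactly two minimizing geodesics join $\mu$ to $y$, and $y$ is conjugate to $\mu$ along neither. By a theorem of Hebda \cite{Heb87}, the set $\mathcal C_0$ of cleave points is a smooth hypersurface, possibly empty, which is relatively open in $\mathcal C$, and $\mathcal C\setminus\mathcal C_0$ is null for the $(m-1)$-dimensional Hausdorff measure $\mathcal H^{m-1}$.

For $y\in\mathcal C_0$, parameterize the two geodesics by $[0,1]$. Let $\Delta\in T_\mu\M$ be the difference of their initial velocities and $\Delta'\in T_y\M$ the difference of their final velocities. Neither vanishes. We define
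\begin{equation}\label{eq-beta}
\beta:=\frac{\gamma^2}{\sqrt\pi}\int_{\mathcal C_0}\frac{|J^{-1}\Delta|^2\,|J^{-1/2}\Delta|}{|\Delta'|}\,f_\mu\;d\mathcal H^{m-1}.
\end{equation}
This does not depend on $\mu$, and Proposition~\ref{prop-cleave} shows that it is finite.

Clearly $\beta>0$ if and only if $\mathcal H^{m-1}(\mathcal C)>0$. This holds whenever $\M$ is not simply connected. Indeed, $\M\setminus\mathcal C$ is contractible, so its preimage in the universal cover is then disconnected, while a closed $\mathcal H^{m-1}$-null set cannot disconnect a connected $m$-manifold.

\paragraph{The case of the circle}
Here $\mathcal C=\mathcal C_0$ is the antipode of $\mu$, and $|\Delta|=|\Delta'|=2\pi$. The Fisher information computed in \cite{CLB10} is $J_1(\gamma)=\gamma\big(1-2\pi k^{-1}(\gamma)e^{-\gamma\pi^2/2}\big)$. Hence
\begin{equation}\label{eq-circle}
\tau=\frac1{J_1(\gamma)},\qquad \beta=\frac{2\sqrt\pi\,\gamma\,\big(\gamma-J_1(\gamma)\big)}{J_1(\gamma)^{5/2}}.
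\end{equation}

\section{Classical measures of efficiency for location estimates}\label{sec-eff}

Let $Y_1,\dots,Y_n$ be i.i.d. with distribution $gN(\mu,\gamma)$. An estimate is any measurable function $T$ of the sample with values in $\M$. Its risk is $\Risk_n(T,\mu):=E_\mu\,d_G(T,\mu)^2$.

\subsubsection*{First-order bounds}

Cramér--Rao and van~Trees inequalities on manifolds are given in \cite{Hen91,Jup10}, and an asymptotic efficiency theory is developed in \cite{SLL25}. Chen \cite{Che24} proves minimax lower bounds of order $n^{-1/2}$ on the estimation error for radial models on simply connected symmetric spaces. The central limit theorem for the intrinsic mean, with its cut locus term, is proved in \cite{HH15} for the circle and, under conditions on the cut locus, in \cite{HLW24} for compact manifolds. In our model, these results bear on the leading term of the risk.

\subsubsection*{Second-order comparisons}

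Two efficient estimates are classically compared through the number of additional observations that one needs to match the other. This is the deficiency of Hodges and Lehmann \cite{HL70}. It typically stays bounded in smooth models, but not when the score has a jump. On the real line this goes back to Fisher \cite{Fis25}, who found that the median of a Laplace sample loses information of order $\sqrt n$. Estimates that improve on the median at second order are given in \cite{SN89}. The closest work is that of Akahira \cite{Aka88}, who treats densities on the line with finitely many cusps. He derives a second-order bound for asymptotically median unbiased estimates, which the MLE does not attain in general (see also \cite{AT95}).

The mechanism on the circle is the same, and we do not claim it as new. What appears to be new is the exact second-order minimax risk on manifolds, with no unbiasedness condition and no regularity assumption on the cut locus, together with the logarithmic regime. On manifolds, McCormack and Hoff \cite{MH23} characterize the best equivariant estimate and compare it numerically with the intrinsic mean. Pennec \cite{Pen19} expands the moments of the intrinsic mean for concentrated distributions, which stay away from the cut locus.

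\subsubsection*{A decomposition of the Bayes risk}

Define the vector fields
$$
L_n(x):=\frac1n\sum_{i=1}^n\overrightarrow{xY_i},\qquad W_n(x):=\gamma J_x^{-1}L_n(x),\qquad \Lambda_t(x):=\chi(d_G(x,t))\,\overrightarrow{xt}.
$$
Here $\chi$ is smooth with values in $[0,1]$, equals $1$ near $0$, and vanishes beyond half the injectivity radius. Thus $\Lambda$ is smooth on $\M\times\M$, $|\Lambda_t(x)|\leq d_G(x,t)$, and $\nabla\Lambda_t(x)=-I+O(d_G(x,t)^2)$. For an estimate $T$, put $D_T:=\Lambda_T-W_n$. The next lemma is the integration by parts behind the van~Trees inequality, in which we keep the remainder.

\begin{lemma}\label{lem-risk}
Let $q=\varphi^2$ be a probability density on $\M$, with $\varphi$ smooth. Draw $\mu$ from $q$ and then the sample from $gN(\mu,\gamma)$. For an estimate $T$, let $\bar\Risk:=E\,d_G(T,\mu)^2$ and $\delta:=(E|D_T(\mu)|^2)^{1/2}$. Then
$$
\Big|E|\Lambda_T(\mu)|^2-\frac\tau n-\delta^2\Big|\leq\frac Cn\,(\delta+\bar\Risk),
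$$
where $C$ depends neither on $T$ nor on $n$.
\end{lemma}

\begin{proof}
The likelihood $\mathcal L(x)=\prod_if_x(Y_i)$ is Lipschitz in $x$, and $\mathcal L\,W_n=n^{-1}J_x^{-1}\nabla\mathcal L$ almost everywhere. For fixed data, apply the divergence theorem to $q\mathcal L J_x^{-1}\Lambda_T$, and then integrate over the data. This gives
$$
n\,E\langle\Lambda_T,W_n\rangle=-E\big[\tr(J_\mu^{-1}\nabla\Lambda_T)+\langle b,\Lambda_T\rangle\big]=\tau-E\langle b,\Lambda_T\rangle+O(\bar\Risk),
$$
where $b=\dv J_x^{-1}+J_x^{-1}\nabla\log q$ and all fields are evaluated at $\mu$. We have $E|b|^2<\infty$ because $\int|\nabla\varphi|^2<\infty$. Since $E_\mu W_n(\mu)=0$, it follows that $E\langle b,\Lambda_T\rangle=E\langle b,D_T\rangle=O(\delta)$. Finally $E|W_n|^2=\tau/n$, and we conclude by expanding $\delta^2=E|\Lambda_T-W_n|^2$.
\end{proof}

\section{Basic properties of the score near the cut locus}\label{sec-score}

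Fix $\mu$ and a smooth orthonormal frame near $\mu$, and identify tangent vectors with their components. For small $u\in\R^m$ and $x=\exp_\mu u$, put
$$
\ell_u(y):=\overrightarrow{xy},\qquad w_u(y):=\gamma J_x^{-1}\ell_u(y),
$$
so that $w_u-w_0=\gamma J^{-1}(\ell_u-\ell_0)+O(|u|)$, uniformly in $y$.

For small $r$, let $\Osc_r(x,y)$ be the supremum of $|v-\Pi v'|$ over $d_G(x,x')\leq r$ and over shortest vectors $v$ from $x$ to $y$ and $v'$ from $x'$ to $y$. Here $\Pi$ is parallel transport from $x'$ to $x$. The function $\Osc_r$ is bounded, and the integrals $\int\Osc_r(x,y)^pdy$ do not depend on $x$. Comparing components instead of using $\Pi$ changes it by $O(r)$.

We use three moduli,
$$
\omega_1(r)=r,\qquad\omega_2(r)=r^2\log(1/r),\qquad\omega_3(r)=r^2 .
$$
For $0<s\leq1$ and $0<r\leq1/e$, they satisfy
\begin{equation}\label{eq-omega}
\omega_c(r)\geq r^2,\qquad s^2\omega_c(r)\leq\omega_c(sr)\leq s\,\omega_c(r).
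\end{equation}
The roughness of the score is described by two properties, the second of which is considered only for $c\in\{1,2\}$.
\begin{itemize}
\item[$(A_c)$] $\int\Osc_r(\mu,y)^2dy\leq C\omega_c(r)$ for small $r$.
\item[$(B_c)$] There is a continuous matrix-valued function $\Psi$, with $\Psi(tz)=|t|^c\Psi(z)$, such that for all $z,z'\in\R^m$
$$
\lim_{t\downarrow0}\frac{E_\mu\big[(w_{tz}-w_0)(w_{tz'}-w_0)^T\big]}{\omega_c(t)}=\frac12\big(\Psi(z)+\Psi(z')-\Psi(z-z')\big).
$$
\end{itemize}
We then write $\psi:=\tr\Psi$. The letter $Z$ always denotes a $\mathcal N(0,J^{-1})$ vector.

\subsubsection*{Oscillation property}

The following estimate takes care of conjugate points and of the singular part of the cut locus.

\begin{proposition}\label{prop-osc}
There are $C,r_0>0$ such that, for all $r\leq r_0$ and all smooth $\eta\geq0$,
$$
\int\eta(y)\,\Osc_r(\mu,y)\,dy\leq Cr\big(\|\eta\|_{L^1}+\|\nabla\eta\|_{L^1}\big).
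$$
In particular $\int\Osc_r(\mu,y)dy\leq Cr$, and $(A_1)$ holds.
\end{proposition}

\begin{proof}
By semiconcavity there is $\lambda$ such that $\phi_y(u):=\lambda|u|^2-\rho(\exp_\mu u,y)$ is convex on a fixed ball, for every $y$. Each shortest vector $v'$ from $\exp_\mu u$ to $y$ gives a subgradient $p=v'+O(|u|)$ of $\phi_y$ at $u$.

Let $y\notin\mathcal C$. The convex function $\bar\phi(u):=\phi_y(u)-\phi_y(0)-\langle\ell_0(y),u\rangle$ is nonnegative. If $|u|\leq r$, a step of length $r$ from $u$ in the direction of $p-\ell_0$ shows that $r|p-\ell_0|\leq\sup_{|u'|\leq2r}\bar\phi(u')$. The ball of radius $2r$ lies in the convex hull of the points $\pm Re_j$, where $R=2r\sqrt m$ and $(e_j)$ is the standard basis. Therefore
\begin{equation}\label{eq-seconddiff}
\Osc_r(\mu,y)\leq Cr+\frac1r\sum_{j=1}^m\big(\phi_y(Re_j)+\phi_y(-Re_j)-2\phi_y(0)\big).
\end{equation}

Now let $g(x):=\int\eta(y)\rho(x,y)dy$. The flow of a Killing field $\mathcal K$ preserves $\rho$ and $dy$, so that
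$$
\mathcal Kg(x)=\int\rho(x,y)\,\mathcal K\eta(y)\,dy .
$$
This function is bounded and Lipschitz, with constants $C\|\nabla\eta\|_{L^1}$. By homogeneity, there are $m$ Killing fields forming a frame near $\mu$. The gradient of $g\circ\exp_\mu$ is thus Lipschitz near $0$, with constant $C\|\nabla\eta\|_{L^1}$. Hence each second difference in (\ref{eq-seconddiff}), integrated against $\eta$, is at most $2\lambda R^2\|\eta\|_{L^1}+CR^2\|\nabla\eta\|_{L^1}$. The last assertions follow by taking $\eta=1$, since $\Osc_r$ is bounded.
\end{proof}

\subsubsection*{Jumps across the cleave points}

\begin{proposition}\label{prop-cleave}
Property $(B_1)$ holds with
\begin{equation}\label{eq-Psi1}
\Psi(z)=\gamma^2\int_{\mathcal C_0}(J^{-1}\Delta)(J^{-1}\Delta)^T\,\frac{|\langle\Delta,z\rangle|}{|\Delta'|}\,f_\mu\;d\mathcal H^{m-1},
\end{equation}
and $E\psi(Z)=\sqrt2\,\beta<\infty$.
\end{proposition}

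\begin{proof}
Near a point outside $\mathcal C$, we have $\ell_{tz}-\ell_0=O(t)$, which contributes nothing to the limit.

Let $y_0\in\mathcal C_0$. For $(x,y)$ near $(\mu,y_0)$, the implicit function theorem extends the two shortest vectors to smooth solutions $v_\pm(x,y)$ of $\exp_xv=y$. By compactness, every shortest vector from $x$ to $y$ is one of these two. Put $\xi=\frac12(|v_+|^2-|v_-|^2)$, so that $v_+$ is the shortest vector where $\xi<0$. At $x=\mu$, the first variation formula gives $\nabla_x\xi=-\Delta$ and $\nabla_y\xi=\Delta'\neq0$, where $\Delta=v_+-v_-$ and $\Delta'$ are extended smoothly in $y$. Outside a set of volume $O(t^2)$, we thus have
$$
\ell_{tz}-\ell_0=\Delta\,\Big(\mathbf 1_{\{\xi(\mu,y)<t\langle\Delta,z\rangle\}}-\mathbf 1_{\{\xi(\mu,y)<0\}}\Big)+O(t).
$$
We now use the coarea formula $dy=d\xi\,d\mathcal H^{m-1}/|\Delta'|$ and the identity
$$
\int_\R(\mathbf 1_{\{\xi<a\}}-\mathbf 1_{\{\xi<0\}})(\mathbf 1_{\{\xi<a'\}}-\mathbf 1_{\{\xi<0\}})\,d\xi=\tfrac12\big(|a|+|a'|-|a-a'|\big).
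$$
With a partition of unity, they give the limit in $(B_1)$ when the integrands on both sides are multiplied by any continuous weight that vanishes near $S:=\mathcal C\setminus\mathcal C_0$. Take $z=z'$ and let the weight increase to $1$ outside $S$. Then $(A_1)$ shows that the integral (\ref{eq-Psi1}) converges, with $\psi(z)\leq C|z|$.

It remains to remove the weight. The compact set $S$ is $\mathcal H^{m-1}$-null. It is therefore covered by finitely many open balls centred on $S$, of radii $r_i<\varepsilon$, with $\sum r_i^{m-1}<\varepsilon$. Let $\eta_i\in[0,1]$ be a smooth cutoff equal to $1$ on the $i$th ball, supported in the doubled ball, with $|\nabla\eta_i|\leq C/r_i$. Then $\eta:=1-\prod_i(1-\eta_i)$ equals $1$ near $S$, and $\|\eta\|_{L^1}+\|\nabla\eta\|_{L^1}\leq C\varepsilon$. By Proposition~\ref{prop-osc}, the part of the expectation in $(B_1)$ that carries the weight $\eta$ is $O(\varepsilon t)$. The part that carries $1-\eta$ was treated above. Letting $\varepsilon\to0$ proves $(B_1)$.

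Finally, $E|\langle\Delta,Z\rangle|=\sqrt{2/\pi}\,|J^{-1/2}\Delta|$ gives the value of $E\psi(Z)$.
\end{proof}

\subsubsection*{Simply connected symmetric spaces}

On these spaces $\beta=0$, and a finer analysis is needed. Let $K$ be the connected isotropy group at $\mu$ and $\mathfrak a\subset T_\mu\M$ a maximal flat subspace. Denote the positive roots by $\alpha$ and their root spaces by $\mathfrak p_\alpha$, of dimensions $m_\alpha$. Let $\alpha_1,\dots,\alpha_l$ be the highest roots of the irreducible factors, and let
$$
Q:=\{h\in\mathfrak a:\ 0\leq\alpha(h)\leq\pi\mbox{ for all }\alpha\}.
$$
We use the following classical facts (\cite{Cri62}, \cite[Ch.~VII]{Hel78}, \cite[Ch.~I, \S5]{Hel84}).
\begin{itemize}
\item Every $y$ has a shortest vector $\kappa h$, with $\kappa\in K$ and a unique $h\in Q$. The vector $h$ is a Lipschitz function of $(\mu,y)$. The volume is proportional to $\prod_\alpha\sin^{m_\alpha}\alpha(h)\,dh\,d\kappa$.
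\item The cut locus is the zero set of $s:=\min_j(\pi-\alpha_j(h))$. Its codimension is $1+\min_jm_{\alpha_j}\geq2$.
\item The Jacobi operator of $\kappa h$ equals $0$ on $\kappa\mathfrak a$ and $\alpha(h)^2$ on $\kappa\mathfrak p_\alpha$. If $s>0$, the Hessian of $\rho(\cdot,y)$ at $\mu$ equals $1$ and $\alpha(h)\cot\alpha(h)$ on these spaces.
\end{itemize}
Suppose that the codimension is two. For $j$ with $m_{\alpha_j}=1$, let $Q_j$ be the facet $\{\alpha_j=\pi\}$ of $Q$, and let $e$ be a unit vector spanning $\kappa\mathfrak p_{\alpha_j}$. The relation $dy=(s+o(s))\,ds\,d\nu$ defines a finite nonzero measure $\nu$ on the union of the sets $Q_j\times K$. We put
\begin{equation}\label{eq-betaprime}
\beta':=\frac{\pi^2\gamma^2}2\int|J^{-1}e|^2\,|J^{-1/2}e|^2\,f_\mu\;d\nu\ \in(0,\infty).
\end{equation}

\begin{proposition}\label{prop-sym}
Let $\M$ be a simply connected compact symmetric space. If the cut locus has codimension at least three, then $(A_3)$ holds. If it has codimension two, then $(A_2)$ and $(B_2)$ hold, and $E\psi(Z)=2\beta'$.
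\end{proposition}

\begin{proof}
The covariant derivative of $x\mapsto\overrightarrow{xy}$ is minus the Hessian of $\rho(\cdot,y)$, whose norm is at most $C/s$. Since $s$ is Lipschitz in the base point,
\begin{equation}\label{eq-symosc}
\Osc_r(\mu,y)\leq C\min(1,r/s).
\end{equation}
The set $\{s\leq\varepsilon\}$ has volume $O(\varepsilon^2)$ in codimension two and $O(\varepsilon^3)$ in higher codimension. This gives $(A_2)$ and $(A_3)$ respectively.

To prove $(B_2)$, fix $z,z'$, a small $\varepsilon>0$ and a large $C_1$ depending on $\varepsilon,z,z'$. Let $j$ be the index that attains the minimum in $s$. By (\ref{eq-symosc}) and the volume formula, the sets $\{s\leq C_1t\}$, $\{s\geq\varepsilon^2\}$ and $\{m_{\alpha_j}\geq2\}$ contribute $O_\varepsilon(t^2)$ to the expectation. Among the other points, consider those for which $h$ is within $\varepsilon$ of a facet other than $Q_j$. They occupy a part of measure $O(\varepsilon)$ of each level set of $s$ in $Q$, so they contribute $O(\varepsilon\,\omega_2(t))$.

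On the remaining set, $\alpha_j(h)^2$ is a simple eigenvalue of the Jacobi operator, separated from the others by an amount bounded below in terms of $\varepsilon$. The Hessian is $-(\pi/s)\,ee^T+O_\varepsilon(1)$. When the base point moves by $O(t)$, $s$ changes by $O(t)$ and the shortest vector changes by $O(t/s)$, by (\ref{eq-symosc}). The eigenprojection $ee^T$ therefore changes by $O_\varepsilon(t/s)$. Integrating the Hessian, we get
$$
\ell_{tz}-\ell_0=\frac{\pi t}s\,\langle e,z\rangle\,e+O_\varepsilon\Big(t+\frac{t^2}{s^2}\Big).
$$
Multiply this by the same expression for $z'$ and integrate against $s\,ds$ over $C_1t<s<\varepsilon^2$. The error terms give $O_\varepsilon(t^2)$, and the main term gives the factor $t^2\log(1/t)+O_\varepsilon(t^2)$. Letting $t\to0$ and then $\varepsilon\to0$ yields $(B_2)$ with
$$
\Psi(z)=\pi^2\gamma^2\int(J^{-1}e)(J^{-1}e)^T\langle e,z\rangle^2f_\mu\,d\nu .
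$$
Since $E\langle e,Z\rangle^2=|J^{-1/2}e|^2$, we have $E\psi(Z)=2\beta'$.
\end{proof}

\section{Minimax Estimation}\label{sec-minimax}

\subsection{Preliminary results and notation}

The intrinsic sample mean $\hmu$ minimizes $\sum_i\rho(\cdot,Y_i)$ and is the MLE of $\mu$. It is almost surely unique \cite[Theorem~2.1]{AM14}. Every supergradient vanishes at a minimum, so that
\begin{equation}\label{eq-score}
L_n(\hmu)=0 .
\end{equation}
As in \cite{CLB10}, $V(\gamma):=E_\mu d_G(\mu,Y)^2$ has derivative $-\frac12\mathrm{Var}_\mu[d_G(\mu,Y)^2]<0$, and the MLE of $\gamma$ is $\hg=V^{-1}(\widehat\sigma_I^2)$, where $\widehat\sigma_I^2=\frac1n\sum_id_G(\hmu,Y_i)^2$. We set $\hg=1$ if $\widehat\sigma_I^2\notin V((0,\infty))$.

Let $\hJ:=J_{\hmu}(\hg)$ and let $\widehat{\mathcal N}$ be the distribution $\mathcal N(0,(n\hJ)^{-1})$ on $T_{\hmu}\M$. Let $\Pi_v$ be parallel transport along $t\mapsto\exp_{\hmu}(tv)$, $0\leq t\leq1$. The \emph{corrected mean} is
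\begin{equation}\label{eq-corrected}
\tmu:=\exp_{\hmu}\zeta,\qquad\zeta:=\hg\,\hJ^{-1}\int\Pi_v^{-1}L_n(\exp_{\hmu}v)\;\widehat{\mathcal N}(dv).
\end{equation}
This is one Fisher scoring step from $\hmu$, in which the score is averaged over the estimated sampling distribution. It does not use $\gamma$. The choice of shortest vectors affects the integrand only on a null set. Both $\hmu$ and $\tmu$ are thus almost surely equivariant under isometries, and their risks do not depend on $\mu$.

Write $P$ for $gN(\mu,\gamma)$ and $P_n$ for the empirical measure. We use two standard results on empirical processes, in which suprema are understood through measurable majorants.
\begin{itemize}
\item[(E1)] Let $\mathcal F$ be a class of functions with envelope $F$, where $\|F\|_{L^2(P)}\leq\sigma$. Suppose that, for every $\varepsilon\in(0,1]$, it is covered by $A\varepsilon^{-A}$ brackets of $L^2(P)$-size $\varepsilon\sigma$. Then for $p\geq2$,
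$$
\Big\|\sup_{g\in\mathcal F}\sqrt n\,|(P_n-P)g|\Big\|_p\leq C_{A,p}\big(\sigma+n^{1/p-1/2}\|F\|_{L^p(P)}\big)
$$
(\cite[Corollary~19.35]{vdV98} and \cite[Theorem~2.14.5]{vdVW96}).
\item[(E2)] Let classes $\{g_{n,z}\}$, indexed by $z$ in a Euclidean ball, satisfy these assumptions with $A$ and $\sigma$ independent of $n$. Suppose that their envelopes are uniformly $o(\sqrt n)$, that $P(g_{n,z}-g_{n,z'})^2\leq C|z-z'|$, and that the covariances converge. Then $\sqrt n(P_n-P)g_{n,z}$ converges in distribution, for the uniform norm, to a continuous Gaussian process \cite[Theorem~19.28]{vdV98}.
\end{itemize}

With the notation of Section~\ref{sec-score}, we write $W_n(u)=P_nw_u$ for $W_n(\exp_\mu u)$, and we put
$$
X_n(u):=(P_n-P)(w_u-w_0),\qquad a_n:=\big(\omega_c(n^{-1/2})/n\big)^{1/2}.
$$
Thus $a_n^2$ equals $n^{-3/2}$, $\frac12n^{-2}\log n$ or $n^{-2}$, for $c=1$, $2$ or $3$.

\begin{lemma}\label{lem-exp}
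Assume $(A_c)$, and let $r_0$ be small enough.\\
$(i)$ For $|u|\leq r_0$, we have $Pw_u=-u+O(|u|^2)$, and hence
\begin{equation}\label{eq-exp}
W_n(u)=W_n(0)-u+X_n(u)+O(|u|^2).
\end{equation}
$(ii)$ The variables $\displaystyle\Xi_n:=\sup_{|u|\leq r_0}\frac{|X_n(u)|}{a_n(1+n|u|^2)}$ are bounded in $L^4$ as $n\to\infty$.\\
$(iii)$ If $c\leq2$ and $(B_c)$ holds, then $\big(\sqrt nW_n(0),\,a_n^{-1}X_n(\cdot/\sqrt n)\big)$ converges in distribution to $(Z,\X)$, for uniform convergence on compact sets. Here $\X$ is a continuous centred Gaussian field, independent of $Z$, with
\begin{equation}\label{eq-cov}
E\langle\X(z),\X(z')\rangle=\tfrac12\big(\psi(z)+\psi(z')-\psi(z-z')\big).
\end{equation}
\end{lemma}

\begin{proof}
$(i)$ Let $x_t=\exp_\mu(tu)$ and $x=x_1$. We have $f_x-f_\mu=\gamma\int_0^1\langle\ell_{tu},\dot x_t\rangle f_{x_t}\,dt$ and $\dot x_t=u+O(|u|^2)$. Proposition~\ref{prop-osc} gives $\|\ell_{tu}-\ell_0\|_{L^1}=O(|u|)$. Hence $f_x-f_\mu=\gamma\langle\ell_0,u\rangle f_\mu+O(|u|^2)$ in $L^1$. Since $\int\ell_uf_x=0$,
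$$
P\ell_u=-\int\ell_u\,(f_x-f_\mu)=-\gamma^{-1}Ju+O(|u|^2).
$$
It remains to multiply by $\gamma J_x^{-1}$.

\noindent$(ii)$ By $(A_c)$, homogeneity and the boundedness of $f_\mu$, the oscillation of $u\mapsto w_u$ over any ball of radius $s$ near $0$ has $L^2(P)$ norm at most $C\omega_c(s)^{1/2}$. Let $n^{-1/2}\leq r\leq r_0$. The coordinates of $w_u-w_0$, for $|u|\leq r$, have a bounded envelope of norm at most $C\omega_c(r)^{1/2}$. Cover $\{|u|\leq r\}$ by $C\varepsilon^{-2m}$ balls of radius $\varepsilon^2r$. By (\ref{eq-omega}), this gives brackets of size $C\varepsilon\,\omega_c(r)^{1/2}$. Since $n\omega_c(r)\geq1$, (E1) and (\ref{eq-omega}) yield
$$
\Big\|\sup_{|u|\leq r}|X_n(u)|\Big\|_4\leq\frac C{\sqrt n}\Big(\omega_c(r)^{1/2}+n^{-1/4}\omega_c(r)^{1/4}\Big)\leq Ca_n\sqrt n\,r .
$$
Divide by $a_nnr^2$ and sum over dyadic values of $r$.

\noindent$(iii)$ Let $t=n^{-1/2}$ and $g_{n,z}=\omega_c(t)^{-1/2}(w_{tz}-w_0)$, so that $a_n^{-1}X_n(tz)=\sqrt n(P_n-P)g_{n,z}$. The bounds in $(ii)$ give the bracketing and increment conditions of (E2). The envelopes are $O(\omega_c(t)^{-1/2})=o(\sqrt n)$, because $c\leq2$. By Proposition~\ref{prop-osc},
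$$
P|g_{n,z}|=O\big(t\,\omega_c(t)^{-1/2}\big)\to0 .
$$
So the covariances of the $g_{n,z}$ converge to the limit in $(B_c)$, and their covariances with the bounded function $w_0$ tend to zero. Lindeberg's theorem gives the joint finite-dimensional limits, and (E2) gives tightness.
\end{proof}

\begin{lemma}\label{lem-mom}
For every $p\geq2$ and $\varepsilon>0$, the variables $\sqrt n\,d_G(\hmu,\mu)$ are bounded in $L^p$, and $|\hg-\gamma|>\varepsilon$ with probability $O(n^{-p})$.
\end{lemma}

\begin{proof}
The function $x\mapsto\gamma P(\rho(x,\cdot)-\rho(\mu,\cdot))$ is a Kullback--Leibler divergence, so it is positive for $x\neq\mu$. Its gradient at $\exp_\mu u$ is $-\gamma P\ell_u=Ju+O(|u|^2)$. By compactness, it is at least $d_G(x,\mu)^2/C$ everywhere.

As $\rho$ is Lipschitz, (E1) applies to the class $\{\rho(x,\cdot)-\rho(\mu,\cdot):d_G(x,\mu)\leq r\}$, with $F=\sigma=Cr$. The supremum of $|P_n-P|$ over this class has $L^p$ norm at most $C_pr/\sqrt n$. If $r/2<d_G(\hmu,\mu)\leq r$, this supremum is at least $r^2/C$. That event therefore has probability at most $C_p(\sqrt n\,r)^{-p}$, for every $p$. Summing over dyadic values of $r$ proves the first claim.

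The second claim follows from $|\widehat\sigma_I^2-P_nd_G(\mu,\cdot)^2|\leq Cd_G(\hmu,\mu)$, Hoeffding's inequality and the continuity of $V^{-1}$.
\end{proof}

\subsection{Minimax risk and risk of the intrinsic mean}

For a nonempty open set $U\subset\M$, let
$$
\Risk_n^\star(U):=\inf_T\,\sup_{\mu\in U}\Risk_n(T,\mu),
$$
where $T$ ranges over all estimates, including those that use the knowledge of $\gamma$ and $U$.

\begin{theorem}\label{thm-main}
Let $\M$ be a compact connected homogeneous Riemannian manifold. Fix $\gamma>0$, a nonempty open set $U\subset\M$ and $\mu\in\M$. As $n\to\infty$:\\[2pt]
$(i)$ the minimax risk is $\Risk_n^\star(U)=\tau n^{-1}+\beta n^{-3/2}+o(n^{-3/2})$;\\[2pt]
$(ii)$ the intrinsic mean has risk $\Risk_n(\hmu,\mu)=\tau n^{-1}+\sqrt2\,\beta n^{-3/2}+o(n^{-3/2})$;\\[2pt]
$(iii)$ the corrected mean has risk $\Risk_n(\tmu,\mu)=\tau n^{-1}+\beta n^{-3/2}+o(n^{-3/2})$.
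\end{theorem}

\begin{theorem}\label{thm-sym}
Assume in addition that $\M$ is a simply connected symmetric space. Then each of $\Risk_n^\star(U)$, $\Risk_n(\hmu,\mu)$ and $\Risk_n(\tmu,\mu)$ equals\\[2pt]
$(i)$ $\tau n^{-1}+(\beta'+o(1))\,n^{-2}\log n$, if the cut locus has codimension two;\\[2pt]
$(ii)$ $\tau n^{-1}+O(n^{-2})$, if the cut locus has codimension at least three.
\end{theorem}

Since $U$ is arbitrary, no estimate can improve on the constant $\beta$ uniformly over an open set, however small. Since $\tmu$ does not use $\gamma$, ignorance of the concentration costs nothing at this order.

When $\beta>0$, the intrinsic mean is dominated by $\tmu$ at every $\mu$ for all large $n$. To match $\tmu$, it needs a number of additional observations equivalent to
$$
(\sqrt2-1)\,\frac\beta\tau\,\sqrt n .
$$

The ratio $\sqrt2$ has a simple origin. The excess risk of $\hmu$ is the mean square fluctuation of $W_n$ between $\mu$ and $\hmu$. The unavoidable excess is half of the mean square fluctuation between two independent draws from the posterior, and these are $\sqrt2$ times further apart. When the mean square grows like the power $c$ of the distance, the ratio of the two excesses is $2^{1-c/2}$.

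\begin{proof}[Proof of Theorems~\ref{thm-main} and~\ref{thm-sym}]
We show that under $(A_c)$ and $(B_c)$, with $c\leq2$,
\begin{align}
\liminf_{n\to\infty}a_n^{-2}\big(\Risk_n^\star(U)-\tau/n\big)&\geq\tfrac12E\psi(\sqrt2Z),\label{eq-low}\\
\lim_{n\to\infty}a_n^{-2}\big(\Risk_n(\hmu,\mu)-\tau/n\big)&=E\psi(Z),\label{eq-mle}\\
\lim_{n\to\infty}a_n^{-2}\big(\Risk_n(\tmu,\mu)-\tau/n\big)&=\tfrac12E\psi(\sqrt2Z),\label{eq-up}
\end{align}
and that under $(A_3)$ the three risks are $\tau/n+O(n^{-2})$. We have $\Risk_n^\star(U)\leq\Risk_n(\tmu,\mu)$ and $\frac12E\psi(\sqrt2Z)=2^{c/2-1}E\psi(Z)$. Both theorems then follow from Propositions~\ref{prop-osc}, \ref{prop-cleave} and~\ref{prop-sym}. Below, $Z'$ and $Z''$ are copies of $Z$ such that $Z,Z',Z''$ and $\X$ are independent.

\medskip\noindent\emph{Step 1: the lower bound.}
We may shrink $U$ to a small ball, with one frame defined on a neighbourhood of its closure. Take a prior $q$ as in Lemma~\ref{lem-risk}, supported in $U$. It suffices to bound from below the Bayes risk $\bar\Risk$ of any sequence of estimates $T$. There is nothing to prove for the indices $n$ such that $\bar\Risk>(\tau+1)/n$, so we discard them. Lemma~\ref{lem-risk} then gives, for each $\varepsilon\in(0,1)$,
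\begin{equation}\label{eq-lowdelta}
\bar\Risk\geq\frac\tau n+(1-\varepsilon)\delta^2-\frac{C_\varepsilon}{n^2}.
\end{equation}
This is the required lower bound when $c=3$. Assume now that $c\leq2$, so that $na_n\to\infty$.

Let $\mu'$ be drawn from the posterior, independently of $\mu$ given the sample. Conditionally on the sample, $D_T(\mu)$ and $D_T(\mu')$ are i.i.d. vectors of $\R^m$. A second moment is at least the corresponding variance, so
\begin{equation}\label{eq-replica}
\delta^2\geq\tfrac12E|D_T(\mu)-D_T(\mu')|^2 .
\end{equation}

Put $u'=\overrightarrow{\mu\mu'}$ and condition on $\mu$, with $q(\mu)>0$. The model is differentiable in quadratic mean, because $x\mapsto\sqrt{f_x(y)}$ is uniformly Lipschitz and is differentiable at $\mu$ for almost every $y$. Lemma~\ref{lem-mom} and equivariance provide uniformly consistent tests of $\mu$ against the complement of any of its neighbourhoods. The Bernstein--von~Mises theorem \cite[Theorem~10.1]{vdV98} therefore applies. It states that the posterior distribution of $\sqrt n\,u'$ is at total variation distance $o_P(1)$ from $\mathcal N(\sqrt nW_n(0),J^{-1})$. With Lemma~\ref{lem-exp}$(iii)$, this gives
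$$
u'=O_P(n^{-1/2}),\qquad a_n^{-1}X_n(u')\stackrel d\to\X(Z+Z').
$$

Under the joint distribution we have $d_G(T,\mu)=O_P(n^{-1/2})$, because $\bar\Risk=O(1/n)$. Since $\Lambda$ is smooth,
$$
\Lambda_T(\mu)-\Lambda_T(\mu')=u'+O\big(|u'|^2+|u'|\,d_G(T,\mu)\big)=u'+O_P(1/n).
$$
Together with (\ref{eq-exp}), this yields
$$
D_T(\mu)-D_T(\mu')=X_n(u')+O_P(1/n).
$$
The leading term no longer involves $T$. By (\ref{eq-replica}) and Fatou's lemma for convergence in distribution,
$$
\liminf a_n^{-2}\delta^2\geq\tfrac12E|\X(Z+Z')|^2=\tfrac12E\psi(\sqrt2Z),
$$
where we used that the last quantity does not depend on $\mu$. With (\ref{eq-lowdelta}), this proves (\ref{eq-low}).

\medskip\noindent\emph{Step 2: the intrinsic mean.}
Fix $\mu$. By Lemma~\ref{lem-mom}, the event
$$
\Omega_n:=\{d_G(\hmu,\mu)\leq n^{-1/3},\ |\hg-\gamma|\leq\gamma/2\}
$$
fails with probability $O(n^{-p})$, for every $p$. As $D_T$ and $d_G$ are bounded, we may work on $\Omega_n$. Put $\hu=\overrightarrow{\mu\hmu}$ and $\Theta_n:=(1+\Xi_n)(1+n|\hu|^2)$. By Lemmas~\ref{lem-exp}$(ii)$ and~\ref{lem-mom} and Hölder's inequality, $\Theta_n$ is bounded in $L^3$. Equations (\ref{eq-score}) and (\ref{eq-exp}) give
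\begin{equation}\label{eq-Dmle}
D_{\hmu}(\mu)=\hu-W_n(0)=X_n(\hu)+O(|\hu|^2),\qquad|D_{\hmu}(\mu)|\leq Ca_n\Theta_n .
\end{equation}
In particular $\sqrt n\,\hu=\sqrt nW_n(0)+o_P(1)$. When $c\leq2$, Lemma~\ref{lem-exp}$(iii)$ shows that $a_n^{-1}D_{\hmu}(\mu)\stackrel d\to\X(Z)$. This is a limit of the type found by Kiefer \cite{Kie67} for sample quantiles. By uniform integrability,
\begin{equation}\label{eq-deltamle}
a_n^{-2}E_\mu|D_{\hmu}(\mu)|^2\to E\psi(Z).
\end{equation}

\medskip\noindent\emph{Step 3: the corrected mean.}
On $\Omega_n$, restricting the integral in (\ref{eq-corrected}) to $|v|\leq n^{-1/3}$ changes $\zeta$ by $O(n^{-p})$. All integrals against $\widehat{\mathcal N}$ below are over this ball. Write $\exp_{\hmu}v=\exp_\mu u(v)$, so that $u(v)=\hu+v+O(|\hu|^2+|v|^2)$. The matrix $\widehat A:=(\hg/\gamma)\hJ^{-1}J_{\hmu}(\gamma)$ is bounded on $\Omega_n$ and tends to $I$ in probability. We have
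\begin{align*}
\hg\,\hJ^{-1}\Pi_v^{-1}L_n(\exp_{\hmu}v)&=\big(\widehat A+O(|v|)\big)\,W_n(u(v)),\\
W_n(u(v))&=-v+X_n(u(v))-X_n(\hu)+O(|\hu|^2+|v|^2),
\end{align*}
where the second line follows from (\ref{eq-exp}) and $W_n(\hu)=0$. The term $\widehat Av$ integrates to zero by symmetry. Moreover,
\begin{equation}\label{eq-dom}
|X_n(u(v))|+|X_n(\hu)|\leq Ca_n\Xi_n\,(1+n|\hu|^2+n|v|^2).
\end{equation}
Hence $|\zeta|\leq Ca_n\Theta_n$ and, when $c\leq2$,
$$
\zeta=\int X_n(u(v))\,\widehat{\mathcal N}(dv)-X_n(\hu)+o_P(a_n).
$$
The vector $\zeta$ is also bounded on $\Omega_n$, and $\Lambda_{\tmu}(\mu)=\hu+\zeta+O(|\zeta||\hu|+|\zeta|^2)$. With (\ref{eq-Dmle}), we obtain $|D_{\tmu}(\mu)|\leq Ca_n\Theta_n$ and, when $c\leq2$,
$$
a_n^{-1}D_{\tmu}(\mu)=\int a_n^{-1}X_n(u(v))\,\widehat{\mathcal N}(dv)+o_P(1)\ \stackrel d\to\ E\big[\X(Z+Z')\mid Z,\X\big].
$$
To justify the convergence, substitute $v=(n\hJ)^{-1/2}z$, with $z$ standard Gaussian. Uniformly for bounded $z$, we have $\sqrt n\,u(v)=\sqrt nW_n(0)+J^{-1/2}z+o_P(1)$, and Lemma~\ref{lem-exp}$(iii)$ applies. Large values of $z$ are controlled by (\ref{eq-dom}). By uniform integrability and (\ref{eq-cov}),
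\begin{align}
a_n^{-2}E_\mu|D_{\tmu}(\mu)|^2&\to E\langle\X(Z+Z'),\X(Z+Z'')\rangle\nonumber\\
&=\tfrac12E\big[\psi(Z+Z')+\psi(Z+Z'')-\psi(Z'-Z'')\big]=\tfrac12E\psi(\sqrt2Z).\label{eq-deltacor}
\end{align}

\medskip\noindent\emph{Step 4: back to the risks.}
Let $T$ be $\hmu$ or $\tmu$. On $\Omega_n$ we have $d_G(T,\mu)\leq|\hu|+Ca_n\Theta_n$. Thus $\Risk_n(T,\mu)=O(1/n)$. By Markov's inequality, the event $|\Lambda_T(\mu)|\neq d_G(T,\mu)$ has probability $O(a_n^3)=o(n^{-2})$.

Apply Lemma~\ref{lem-risk} with the uniform prior. By equivariance, all the expectations in that lemma equal their values at a fixed $\mu$. Since $\delta=O(a_n)$,
$$
\Risk_n(T,\mu)=\frac\tau n+E_\mu|D_T(\mu)|^2+O\Big(\frac{a_n}n\Big).
$$
For $c=3$, this is $\tau/n+O(n^{-2})$. For $c\leq2$, the last term is $o(a_n^2)$, and (\ref{eq-deltamle}) and (\ref{eq-deltacor}) give (\ref{eq-mle}) and (\ref{eq-up}).
\end{proof}

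\subsection{Examples}

On spheres and real projective spaces, $J=jI$ with $j=\gamma^2V(\gamma)/m$, and the density takes a constant value $f_{\mathcal C}$ on the cut locus. On $\R P^m$ with curvature one, $\mathcal C_0$ is a copy of $\R P^{m-1}$ and $|\Delta|=|\Delta'|=\pi$. The case $m=3$ is the rotation group, with half the rotation angle as distance. On $\mathcal S^2$, the measure $\nu$ has mass $2\pi$. Table~\ref{tab-ex} lists the resulting expansions.

\begin{table}[htbp]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Manifold & Codimension of $\mathcal C$ & Minimax excess & Excess of $\hmu$\\
\hline
$\mathcal S^1$ & $1$ & $4\pi^{3/2}\gamma^2j^{-5/2}f_{\mathcal C}\;n^{-3/2}$ & multiplied by $\sqrt2$\\
$\R P^m$, $m\geq2$ & $1$ & $\pi^{3/2}\gamma^2j^{-5/2}f_{\mathcal C}\,\mathrm{vol}(\R P^{m-1})\;n^{-3/2}$ & multiplied by $\sqrt2$\\
$\mathcal S^2$ & $2$ & $\pi^3\gamma^2j^{-3}f_{\mathcal C}\;n^{-2}\log n$ & the same\\
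$\mathcal S^m$, $m\geq3$ & $m$ & $O(n^{-2})$ & $O(n^{-2})$\\
\hline
\end{tabular}
\end{center}
\caption{Leading term of the difference between the risk and $\tau/n$, for fixed $\gamma>0$.}\label{tab-ex}
\end{table}

The complex projective spaces, which are the spaces of planar shapes, fall under Theorem~\ref{thm-sym}$(i)$. Simply connected compact Lie groups with a bi-invariant metric fall under Theorem~\ref{thm-sym}$(ii)$. For a non-symmetric homogeneous manifold with $\beta=0$, our results say only that the excess is $o(n^{-3/2})$.

On the circle, the corrected mean has a closed form. Let $\theta_i\in(-\pi,\pi)$ be the signed angle from $\hmu$ to $Y_i$, so that $\sum_i\theta_i=0$, and let $\Phi$ be the standard Gaussian distribution function. Up to terms that are exponentially small in $n$ on $\Omega_n$, and so do not affect the expansion of the risk, (\ref{eq-corrected}) reads
$$
\tmu=\hmu-\frac{2\pi\hg}{nJ_1(\hg)}\sum_{i=1}^n\mathrm{sign}(\theta_i)\,\Phi\Big(-\sqrt{nJ_1(\hg)}\,\big(\pi-|\theta_i|\big)\Big).
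$$
The correction reduces the pull of the observations that lie within a few standard errors of the antipode of $\hmu$.

For $\gamma=1/2$, the lowest concentration simulated in \cite{CLB10}, formula (\ref{eq-circle}) gives $\beta/\tau\approx0.50$. To leading order, the risk of the MLE then exceeds $1/(nJ_1(\gamma))$ by the fraction $0.70/\sqrt n$. The correction lowers this fraction to $0.50/\sqrt n$, and no estimate lowers it further throughout an arc. The constant $\beta/\tau$ is exponentially small for large $\gamma$, and is equivalent to $6\sqrt3\,\pi^{-5/2}\gamma^{-1}$ as $\gamma\to0$. The gain therefore concerns dispersed data. We do not claim that the remainders are uniform in $\gamma$.

\end{document}
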